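# Voting without Gradient Consensus in Decentralized Frank-Wolfe: Limits under Symmetric Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Xian, Huang, and Huang (2021) showed that averaging the outputs of local linear oracles can lead decentralized Frank-Wolfe to a non-stationary point. They repaired the method by making consensus on gradients. On the cube, majority vote is another repair when the noise is symmetric and unimodal. We determine how far voting extends.

Suppose that all nodes apply one fixed deterministic map to their gradients, and an arbitrary algorithm combines the results. Consider linear objectives and all smooth, compactly supported, symmetric noise densities that are positive at the origin. We prove that the law of a finite-valued vote determines a minimizer if and only if the constraint set is a polytope and the vote reveals the sign of the gradient along every edge. Among polytopes, the linear oracle itself therefore suffices exactly on belt polytopes.

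For the simplex, the $\ell_1$ ball and the trace-norm ball in sizes at least three, and the spectral-norm ball in sizes at least two, any number of oracle outputs is at most a constant factor better than one output in the worst case. This holds even under symmetric log-concave noise. In contrast, on every zonoid of diameter $D$, a majority vote of $M$ oracle outputs reaches expected Frank-Wolfe gap $O(T^{-1/2})+7\sigma D/\sqrt M$ in $T$ iterations. This guarantee is for smooth nonconvex objectives and additive noise of total variance $\sigma^2$ with symmetric unimodal marginals.

## Introduction

In decentralized constrained learning, $M$ nodes cooperate to solve

$$\min_{x\in\Omega}\ \frac1M\sum_{i=1}^M f_i(x),\tag{1}$$

where $\Omega\subset\mathbb R^d$ is compact and convex. Frank-Wolfe methods handle the constraint through a linear oracle $\ell(g)\in\arg\min_{s\in\Omega}\langle g,s\rangle$. An oracle output, such as a vertex or a rank-one matrix, is often much cheaper to transmit than a gradient. It is therefore natural to let the nodes share only these outputs.

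Xian, Huang, and Huang (2021) gave two linear functions on a disk for which averaging the outputs fails. They traced the failure to the fact that the oracle does not commute with addition, and predicted similar trouble for other nonlinear maps of local gradients. Their algorithm DQSFW avoids it with a second stream of messages that makes consensus on gradients.

Their example excludes one way of combining outputs. Without an assumption on the data, every way fails for a simple reason: the gradient pairs $(2u,-u)$ and $(u,-2u)$ have the same local minimizers and opposite means. The problem changes when local gradients are distributed symmetrically about their mean, as is commonly assumed for sign methods. On the cube the oracle output is a sign vector, and majority vote then works (Bernstein et al. 2019). This raises the following question:

*Under symmetric noise, for which constraint sets and which local maps can voting replace gradient consensus?*

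We study two models with a common objective $f$ and an unknown symmetric noise law.

- **Sampling model.** All $f_i$ equal $f$. Each gradient evaluation returns $\nabla f(x)+\xi$ with a fresh independent $\xi$.
- **Heterogeneous model.** We have $f_i(x)=f(x)+\langle\xi_i,x\rangle$, where the $\xi_i$ are independent and drawn once. Local gradients are exact.

Fix a Borel map $Q$ on $\mathbb R^d$, and call $Q(g)$ the *vote* of a gradient $g$. A *voting method* accesses the objectives only through votes and returns a point of $\Omega$. It is otherwise unrestricted: it may use randomness, choose its query points, and see all past votes of all nodes. Our **contributions** are as follows.

1. We classify all finite-valued maps $Q$ whose vote law determines a minimizer of a linear objective under the noise class in the abstract (Theorem 1). The set must be a polytope, and $Q$ must reveal the sign along every edge. On the simplex this takes exactly $d!$ symbols, although there are only $d$ vertices.
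2. We prove that no voting method based on oracle outputs works on trace-norm balls of size at least three or spectral-norm balls of size at least two. These are the constraints in the experiments of Xian et al. The worst-case gap is $\Theta(\sigma D)$ on linear problems with symmetric log-concave noise, for every number of nodes and iterations (Theorems 3 and 4).
3. For noise with symmetric unimodal marginals, we extend majority vote to every zonoid, with error $7\sigma D/\sqrt M$ in every dimension. If the noise also has a density, we obtain error $O(M^{-1/2})$ on each belt polytope (Theorem 2).

### Notations

$\|\cdot\|$ is the Euclidean or Frobenius norm, and $D>0$ is the diameter of $\Omega$. The oracle $\ell$ is measurable and returns extreme points. We write

$$h(c)=\min_{s\in\Omega}\langle c,s\rangle,\qquad \operatorname{gap}(c,x)=\langle c,x\rangle-h(c).$$

The Frank-Wolfe gap is $\mathcal G(x)=\operatorname{gap}(\nabla f(x),x)$. In the heterogeneous model, the gap of (1) differs from $\mathcal G$ by at most $D\|\frac1M\sum_i\xi_i\|$. This has mean at most $\sigma D/\sqrt M$ when $\mathbb E\|\xi\|^2\le\sigma^2$. We also define

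$$\Delta(c,c')=\min_{x\in\Omega}\,[\operatorname{gap}(c,x)+\operatorname{gap}(c',x)]=h(c+c')-h(c)-h(c').\tag{2}$$

Thus $\Delta(c,c')>0$ exactly when $c$ and $c'$ have no common minimizer.

A *zonoid* is a set of the form

$$\Omega=\Big\{z_0-\int\theta(u)\,u\,d\mu(u):\ |\theta|\le1\Big\},\tag{3}$$

where $\mu$ is a finite measure on the unit sphere. Boxes, ellipsoids and the regular permutahedron are zonoids. A *belt polytope* is a polytope whose vertex normal cones are the chambers of a central hyperplane arrangement. Every zonotope is one. See Bolker (1969) and Ziegler (1995) for background.

## Related Works

### Decentralized Frank-Wolfe

DeFW (Wai et al. 2017) and DQSFW combine gradients before calling the oracle. The order of these operations also matters for Lion and Muon. With weight decay, they are Frank-Wolfe methods on the cube and the spectral-norm ball (Sfyraki and Wang 2025; see also Chen, Li, and Liu 2025). Takezawa et al. (2025) show that federated averaging of local Muon steps can fail, and they correct the bias. Their negative result, like that of Xian et al., concerns averaging. Ours apply to every aggregation rule.

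### Majority Vote

Bernstein et al. (2019) analyze sign voting under symmetric unimodal noise, and Liu et al. (2024) apply sign voting to Lion. Chen et al. (2020) relate it to the coordinatewise median for heterogeneous data. Our upper bound for zonoids applies their one-dimensional reasoning along each direction in (3). Paz, Danjou, and El Mhamdi (2026) show that majority vote is optimally robust among rules with binary inputs and outputs. We instead ask which inputs permit any successful rule.

For rankings, Azari Soufiani, Parkes, and Xia (2014) give conditions under which a family of moment estimators is consistent only if it uses all pairwise comparisons. This is the closest precedent we know for our result on the simplex. Perturbing a density by even functions is a standard device for the symmetric location model (Bickel et al. 1993). We combine it with a rigidity argument for finite partitions.

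| Work | Set | Aggregation | Result |
|---|---|---|---|
| Xian et al. 2021 | Disk | Average | Counterexample |
| Bernstein et al. 2019 | Cube (sign votes) | Majority | Convergence |
| Theorem 1 | Any, with finite-valued votes | Arbitrary | Exact criterion |
| Theorem 2 | Zonoids, belt polytopes | Majority | Convergence |
| Theorems 3 and 4 | Trace-norm and spectral-norm balls | Arbitrary | Lower bound |

Table 1: Scope of earlier and present results.

## Counterexample

A small example shows the obstruction. Let $\Omega$ be the probability simplex in $\mathbb R^3$, so that the oracle selects the smallest coordinate. Give three nodes linear objectives with gradients

$$g_1=(0,1,1),\qquad g_2=(0,-1,3),\qquad g_3=(0,3,-1).$$

These are symmetric about their mean $g_1$. Node $i$ votes for the vertex $e_i$, and the gap at $x$ is $1-x_1$.

Shift nodes and coordinates cyclically together. We obtain three instances in which node $i$ always votes for $e_i$, while the gaps are $1-x_1$, $1-x_2$ and $1-x_3$. Every voting method thus has expected gap at least $2/3$ on one of them. On a cube this cannot happen, because a nonzero coordinate of $c$ has the majority sign among $c-\xi$, $c$ and $c+\xi$.

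To study general sets, we use noise without atoms. Call a probability density *regular* if it is even, infinitely differentiable, compactly supported and positive at the origin.

**Definition 1.** *A confusable pair for $Q$ consists of vectors $c,c'$ and regular densities $\rho,\rho'$ such that $\Delta(c,c')>0$, and $Q(c+\xi)$ and $Q(c'+\xi')$ have the same law for $\xi\sim\rho$ and $\xi'\sim\rho'$.*

*We say that $Q$ has nearly Gaussian confusable pairs if both densities can be chosen log-concave and arbitrarily close to $N(0,I)$ in total variation.*

**Lemma 1.** *Suppose that the objectives $\langle c,x\rangle$ and $\langle c',x\rangle$, each with its own noise law, give the same law for one vote. In either model, for any number of nodes and iterations, every voting method has expected gap at least $\Delta(c,c')/2$ on one of the two instances.*

In the heterogeneous model, the local gradients of these instances are constant. Local batching and momentum do not change them. Lemma 1 with $Q=\ell$ therefore covers DQSFW with its gradient consensus removed, however its model consensus step is redesigned.

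## Majority-Vote Frank-Wolfe Algorithm

Our positive results convert a vote into *ballots*. A ballot of node $i$ in direction $u$ is a number $\theta_i(u)\in[-1,1]$ that equals $\operatorname{sign}\langle g_i,u\rangle$ whenever this sign is nonzero. Write $\bar\theta=\frac1M\sum_i\theta_i$.

**Rule Z (zonoids, $Q=\ell$).** Let $\theta_i$ be the representation of $\ell(g_i)$ in (3) with least $L^2(\mu)$ norm. Since $\ell(g_i)$ is a minimizer, $\theta_i(u)$ is a ballot for $\mu$-almost every $u$. Return

$$\hat s=z_0-\int\operatorname{sign}(\bar\theta(u))\,u\,d\mu(u).\tag{4}$$

This point is feasible even if no gradient agrees with all the majorities.

**Rule P (polytopes).** Suppose that $Q$ provides a ballot along every edge direction. The oracle of a belt polytope does so, since its output identifies a closed chamber containing the gradient. Return a vertex

$$\hat s\in\arg\min_{s}\ \max_{s'\text{ adjacent to }s}\ \bar\theta(s-s').\tag{5}$$

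This is the Simpson–Kramer minimax rule (Kramer 1977), restricted to adjacent vertices.

**Algorithm 1** Majority-Vote Frank-Wolfe

**Input:** common initial point $x_0\in\Omega$, horizon $T$, step size $\eta=T^{-1/2}$
**Output:** $x_{\hat t}$, with $\hat t$ uniform on $\{0,\dots,T-1\}$

1. **for** $t=0,\dots,T-1$, on node $i$ **do**
2. &emsp;Evaluate the local gradient $g_t^{(i)}$ at $x_t$
3. &emsp;Send $Q(g_t^{(i)})$ to the neighbors, and relay votes until all have arrived
4. &emsp;Compute $\hat s_t$ by Rule Z or Rule P, with a common tie-breaking rule
5. &emsp;Set $x_{t+1}=(1-\eta)x_t+\eta\hat s_t$
6. **end for**

The algorithm runs on any connected network. Its purpose is to show that the votes contain enough information. We make no claim about the cost of evaluating (4) or (5) on an arbitrary set.

## Convergence Analysis

All proofs are in the Supplementary Material. The upper bounds use two assumptions.

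**Assumption 1.** *(Smoothness) On $\Omega$, $\nabla f$ is $L$-Lipschitz and $\|\nabla f\|\le G$.*

**Assumption 2.** *(Symmetric Unimodal Noise) We have $\mathbb E\|\xi\|^2\le\sigma^2$, and $\langle\xi,u\rangle$ is symmetric and unimodal about zero for every $u$. A point mass at zero is allowed.*

Every symmetric log-concave law has such marginals.

For a polytope, let $N$ be the number of edge directions up to sign. Let $\kappa$ be the least number such that, for all vertices $s,s^*$, the vector $s^*-s$ is a nonnegative combination of the edge vectors leaving $s$ with total weight at most $\kappa$. For the simplex, $\kappa=1$.

Call a function $\psi$ *odd about $c$* if $\psi(c+\xi)=-\psi(c-\xi)$ for almost every $\xi$. Functions that agree almost everywhere are identified. Lemma 2 says that votes cannot locate the center unless some function of the vote is odd about it. Lemma 3 bounds the error of the two rules.

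**Lemma 2.** *Let $Q$ be finite-valued, and suppose that no nonzero real function of $Q$ is odd about $c_0$. For every $\epsilon>0$ there are a ball $B$ around $c_0$ and regular log-concave densities $\rho_c$, $c\in B$, within total variation $\epsilon$ of $N(0,I)$, such that the law of $Q(c+\xi)$, $\xi\sim\rho_c$, does not depend on $c$.*

**Lemma 3.** *Let $g_i=c+\xi_i$, where $\xi_1,\dots,\xi_M$ are i.i.d. and satisfy Assumption 2. For Rule P, suppose also that they have a density. Then $\sup_{\|c\|\le G}\operatorname{gap}(c,\hat s)$ is bounded by a function of the noise vectors whose mean is at most*

$$\epsilon_M=\begin{cases}7\sigma D/\sqrt M,&\text{Rule Z},\\[2pt] 6\kappa\sigma D\sqrt{(1+\ln 2N)/M}+2NGDe^{-M/32},&\text{Rule P}.\end{cases}$$

We now state the classification.

**Theorem 1.** *Let $\Omega$ be compact and convex, and let $Q$ be a Borel map from $\mathbb R^d$ to a finite set. The following are equivalent.*

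*(i) $Q$ has no confusable pair.*

*(ii) $\Omega$ is a polytope and, for every edge direction $e$, $\operatorname{sign}\langle e,g\rangle$ is almost everywhere a function of $Q(g)$.*

*Under (ii), the vote law under any regular noise determines the whole set of minimizers. If (ii) fails, and either $\Omega$ is not a polytope or $Q$ is scale-invariant, then $Q$ has nearly Gaussian confusable pairs.*

Here scale-invariant means that, for each $\lambda>0$, $Q(\lambda g)=Q(g)$ almost everywhere.

**Corollary 1.** *Let $\Omega$ be a polytope.*

*(a) The linear oracle has no confusable pair if and only if $\Omega$ is a belt polytope. Otherwise it has nearly Gaussian confusable pairs.*

*(b) The least number of values of a map without confusable pairs is the number of chambers cut out by the hyperplanes $e^\perp$, over all edge directions $e$. For $d\ge2$, this is $2^d$ for the cube, $d!$ for the probability simplex, and $2^{d-1}d!$ for the $\ell_1$ ball.*

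**Theorem 2.** *Under Assumption 1 and the conditions of Lemma 3, in either model, Algorithm 1 satisfies*

$$\mathbb E\,\mathcal G(x_{\hat t})\le\frac{f(x_0)-\min_\Omega f+LD^2/2}{\sqrt T}+\epsilon_M.$$

**Remark 1.** For oracle outputs on a fixed polytope, under Assumptions 1 and 2 and noise with a density, there are only two possibilities. The achievable error is $O(M^{-1/2})$, or it stays above a positive constant for all $M$ and $T$. A confusable pair for the oracle can be rescaled to meet any positive $\sigma$ and $G$.

**Remark 2.** The one-round error of Rule Z is optimal up to a constant, even among rules that see the full gradients. Take a unit vector $u$ along a diameter, $c=\pm\sigma u/(2\sqrt M)$, and noise $N(0,\sigma^2uu^T)$. Then $\Delta=\sigma D/(2\sqrt M)$, and the two sample laws have total variation below $0.4$. So one expected gap is at least $\sigma D/(7\sqrt M)$.

**Remark 3.** Theorem 1 concerns one deterministic map shared by all nodes. It does not restrict stateful compression, as in DQSFW, or general randomized quantizers (Alistarh et al. 2017). Its positive gap depends on $Q$. For a map on a polytope that is not scale-invariant, the size of the noise also depends on $Q$, and the noise need not be unimodal.

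## Applications

Xian et al. test DQSFW on two matrix constraints. Their oracles have infinitely many outputs, so Theorem 1 does not apply, and we need a separate construction.

### Matrix Completion and Model Compression

Matrix completion uses the trace-norm ball, where a vote is the leading singular pair of the gradient. Model compression uses the spectral-norm ball, where a vote is the polar factor, as in Muon. We allow these votes to be sent with infinite precision.

**Theorem 3.** *The linear oracle has nearly Gaussian confusable pairs on the trace-norm ball in $\mathbb R^{m\times n}$ for $m,n\ge3$, and on the spectral-norm ball in $\mathbb R^{n\times n}$ for $n\ge2$.*

In particular, the exact law of the polar factor of a noisy square matrix does not determine the polar factor of its mean. This remains true for symmetric log-concave noise that is arbitrarily close to having independent Gaussian entries.

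### Many Votes versus One

A single vote $s=\ell(c+\xi)$ satisfies $\operatorname{gap}(c,s)\le\langle\xi,\ell(c)-s\rangle\le D\|\xi\|$. A node that never communicates thus achieves expected gap at most $\sigma D$ on linear problems. The next theorem matches this bound.

**Theorem 4.** *There is an absolute constant $c_*>0$ with the following property. Let $\Omega$ be one of:*

- *the probability simplex or the $\ell_1$ ball in $\mathbb R^d$, with $d\ge3$;*
- *the trace-norm ball in $\mathbb R^{m\times n}$, with $m,n\ge3$;*
- *the spectral-norm ball in $\mathbb R^{m\times n}$, with $m,n\ge2$.*

*For every $\sigma>0$ there are two linear instances with bounded symmetric log-concave noise, possibly supported on a subspace, and $\mathbb E\|\xi\|^2\le\sigma^2$, such that the following holds. In either model and for all $M$ and $T$, every voting method with $Q=\ell$ has expected gap at least $c_*\sigma D$ on one of them.*

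## Conclusion

Under symmetric noise, the counterexample of Xian, Huang, and Huang extends to every aggregation of oracle outputs on all non-belt polytopes, and on the two matrix balls in the sizes stated above. Under symmetric unimodal noise it does not extend to zonoids, which include their disk. Among fixed deterministic finite-valued maps, the ones that succeed are exactly those that support a majority vote along every edge. A classification of all maps with infinitely many values remains open.

## Supplementary Material

### A. Proofs of Lemmas

**Proof of Lemma 1.** For a linear objective, the votes do not depend on the query points. They are i.i.d. in the sampling model. In the heterogeneous model, they are i.i.d. across nodes and constant in time. The output therefore has the same law on both instances. Now take expectations in $\operatorname{gap}(c,x)+\operatorname{gap}(c',x)\ge\Delta(c,c')$. ∎

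We use the following elementary fact twice.

**Lemma 4.** *Let $\Lambda_1^y,\dots,\Lambda_k^y$ be linear functionals on a vector space $\mathcal E$. Suppose that $\Lambda_j^y(\phi)\to\Lambda_j^{y_0}(\phi)$ as $y\to y_0$ for every $\phi$, and that the $\Lambda_j^{y_0}$ are linearly independent. Then there are $\phi_1,\dots,\phi_k\in\mathcal E$ with the following property. For every $\rho\in\mathcal E$ and all $y$ near $y_0$, some $\rho_y=\rho+\sum_l a_l(y)\phi_l$ satisfies $\Lambda_j^y(\rho_y)=\Lambda_j^{y_0}(\rho)$ for all $j$, and $a(y)\to0$ as $y\to y_0$.*

*Proof.* Choose $\phi_l$ with $\Lambda_j^{y_0}(\phi_l)=\delta_{jl}$. The equations for $a(y)$ form a linear system whose matrix tends to the identity and whose right side tends to zero. ∎

For an open set $S=-S$, let $\mathcal E(S)$ be the even functions in $C_c^\infty(S)$. For bounded measurable $\psi$, put

$$\Lambda_{\psi,c}(\phi)=\int\psi(c+\xi)\phi(\xi)\,d\xi=\int\psi(g)\phi(g-c)\,dg.$$

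This is smooth in $c$. It vanishes on $\mathcal E(\mathbb R^d)$ exactly when $\psi$ is odd about $c$.

Our base density is

$$\rho^R(\xi)\propto\exp\Big(-\frac{\|\xi\|^2}{2}-\frac1{R^2-\|\xi\|^2}\Big)\mathbf 1\{\|\xi\|<R\}.\tag{6}$$

It is regular and radial, and it tends to $N(0,I)$ in total variation as $R\to\infty$. On the open ball, $\nabla^2(-\log\rho^R)\succeq I$. Hence it stays positive and log-concave there under any perturbation that is supported in a fixed compact subset of that ball and is small enough in $C^2$.

**Proof of Lemma 2.** Let $\psi_1,\dots,\psi_k$ be the indicators of those fibers of $Q$ that have positive measure. By hypothesis, the functionals $\Lambda_{\psi_j,c_0}$ are independent on $\mathcal E(\mathbb R^d)$. Apply Lemma 4 with $y=c$. Take $\rho=\rho^R$, with $R$ so large that its open ball contains the supports of all $\phi_l$ and $\rho^R$ is within $\epsilon/2$ of $N(0,I)$.

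For $c$ near $c_0$, the resulting $\rho_c$ is nonnegative and log-concave, and $\Lambda_{\psi_j,c}(\rho_c)$ does not depend on $c$. Since $\sum_j\psi_j=1$, it has integral one. Shrinking the ball around $c_0$ gives the total variation bound. ∎

**Proof of Lemma 3.** Let $Z$ be symmetric and unimodal with variance $v^2$. By Khinchine's representation (Dharmadhikari and Joag-Dev 1988), $Z$ has the law of $UY$, with $U$ uniform on $[-1,1]$ and $Y\ge0$ independent of $U$. Then $\mathbb EY^2=3v^2$. For $t>0$, Jensen's inequality gives

$$\mathbb P(|Z|<t)=\mathbb E\min\{1,t/Y\}\ge\mathbb E\frac{t}{\sqrt{t^2+Y^2}}\ge\frac{t}{\sqrt{t^2+3v^2}}.\tag{7}$$

*Rule Z.* Fix $u$, and let $Z_i=\langle\xi_i,u\rangle$ have variance $\sigma_u^2$. Let $w(u)$ be the largest $t\ge0$ such that at least half of the $Z_i$ are $\ge t$, or at least half are $\le-t$.

If $|\langle c,u\rangle|>w(u)$, more than half of the ballots equal $\operatorname{sign}\langle c,u\rangle$, so $\bar\theta(u)$ has that sign. Therefore, for every $c$,

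$$\operatorname{gap}(c,\hat s)\le2\int w(u)\,d\mu(u).\tag{8}$$

The variables $2\cdot\mathbf 1\{Z_i<t\}-1$ have mean $q=\mathbb P(|Z_1|<t)$ and variance $1-q^2$. Cantelli's inequality, symmetry and (7) give

$$\mathbb P(w(u)\ge t)\le\frac{2(1-q^2)}{1-q^2+Mq^2}\le\frac{6\sigma_u^2}{3\sigma_u^2+Mt^2}.$$

Integrating over $t$ yields $\mathbb Ew(u)\le\pi\sigma_u\sqrt{3/M}$.

Let $\zeta$ be a centered Gaussian vector with the covariance of $\xi$. By (3), $2\int|\langle\zeta,u\rangle|\,d\mu\le D\|\zeta\|$. Hence

$$2\int\sigma_u\,d\mu=\sqrt{\pi/2}\;\mathbb E\Big[2\int|\langle\zeta,u\rangle|\,d\mu\Big]\le\sqrt{\pi/2}\,\sigma D.$$

The right side of (8) thus has mean at most $\pi\sqrt{3\pi/2}\,\sigma D/\sqrt M\le7\sigma D/\sqrt M$.

*Rule P.* Let $\varepsilon$ be the largest uniform distance between the empirical and true distribution functions of $\langle\xi,e\rangle$, over the $N$ edge directions. The inequality of Massart (1990) and a union bound give $\mathbb P(\varepsilon>y)\le2Ne^{-2My^2}$. It follows that $\mathbb E\varepsilon^2\le(1+\ln2N)/(2M)$.

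For an edge vector $e$ and $t=\langle c,e\rangle$, put $q(e)=\operatorname{sign}(t)\,\mathbb P(|\langle\xi,e\rangle|<|t|)$. The marginals are continuous, so $|\bar\theta(e)-q(e)|\le2\varepsilon$ for all $c$.

At an optimal vertex $s$, every $q(s-s')$ is nonpositive. The minimum in (5) is therefore at most $2\varepsilon$, and $q(\hat s-s')\le4\varepsilon$ for every neighbor $s'$ of $\hat s$.

If $\varepsilon\le1/8$, then (7) with $v\le\sigma D$ gives $\langle c,\hat s-s'\rangle\le8\sigma D\varepsilon$. Hence $\operatorname{gap}(c,\hat s)\le8\kappa\sigma D\varepsilon$. In all cases,

$$\operatorname{gap}(c,\hat s)\le8\kappa\sigma D\varepsilon+GD\,\mathbf 1\{\varepsilon>1/8\}.$$

Taking expectations finishes the proof. ∎

### B. Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Assume (ii). The vote law determines $\mathbb E\operatorname{sign}\langle e,c+\xi\rangle$ for each edge direction $e$. For regular noise, this number has the sign of $\langle e,c\rangle$. A vertex is optimal exactly when no edge leaving it decreases the objective. Thus the vote law determines all minimizers, which proves (i).

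For the converse, let $V$ be the finite-dimensional space of real functions of $Q$, modulo null sets. Let $\mathcal T$ be the **finite** set of nonzero elements of $V$ with values in $\{-1,0,1\}$. For $\psi\in\mathcal T$, let $Z_\psi$ be the set of points about which $\psi$ is odd. It is closed, because $\Lambda_{\psi,c}(\phi)$ is continuous in $c$.

If a nonzero $\psi\in V$ is odd about $c$, then so is $\operatorname{sign}\psi\in\mathcal T$. Lemma 2 therefore applies at every point outside $Z=\bigcup_{\psi\in\mathcal T}Z_\psi$.

*Step 1: a sufficient condition for confusion.* Suppose that $c_0\notin Z$ and that $h$ is not affine on any ball around $c_0$. By (2) and homogeneity, $\Delta(c,c')=0$ means that $h((c+c')/2)=(h(c)+h(c'))/2$. Since $h$ is continuous, every ball around $c_0$ contains $c,c'$ with $\Delta(c,c')>0$. Lemma 2 then gives nearly Gaussian confusable pairs.

*Step 2: sets that are not polytopes.* Two point reflections compose to a translation. So if $c,c'\in Z_\psi$, then $2(c-c')$ is a period of $\psi$. The periods form a closed subgroup of $\mathbb R^d$. This subgroup is proper when $Z_\psi\ne\emptyset$, since a nonzero constant is not odd.

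A proper closed subgroup agrees near the origin with a proper linear subspace. Near the origin, each $Z_\psi$ is therefore empty (if $0\notin Z_\psi$) or contained in a proper subspace (if $0\in Z_\psi$). Thus, in some ball $B$ around the origin, $Z$ is covered by finitely many hyperplanes through the origin.

Suppose that Step 1 applies nowhere. Then $h$ is locally affine, and hence affine, on the intersection of $B$ with each open chamber of these hyperplanes. By homogeneity, it is linear on each chamber. Being concave, $h$ is the minimum of these finitely many linear functions, so $\Omega$ is a polytope. Consequently every other $\Omega$ has nearly Gaussian confusable pairs.

*Step 3: odd functions at a generic point of a wall.* Now let $\Omega$ be a polytope with a unit edge direction $e$ such that $\operatorname{sign}\langle e,\cdot\rangle\notin V$. For $a\in[0,\infty]$, put

$$\chi_a(g)=\operatorname{sign}\langle e,g\rangle\,\mathbf 1\{|\langle e,g\rangle|\ge a\}.$$

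Only finitely many $\chi_a$ belong to $V$, and $\chi_\infty=0$ does. Let $a$ be the least such index, so that $a>0$.

The slab $S=\{g:|\langle e,g\rangle|<a\}$ has indicator $1-\chi_a^2\in V$. Hence each fiber of $Q$ lies inside or outside $S$, up to a null set. Let $V_S$ be the functions in $V$ that vanish outside $S$.

Let $H=e^\perp$. The vectors whose set of minimizers is exactly our edge form a nonempty relatively open set $W\subset H$. For $c_0\in W$ and small $\tau>0$, the vectors $c_0\pm\tau e$ have opposite endpoints of the edge as their unique minimizers. Thus

$$\Delta(c_0+\tau e,c_0-\tau e)>0.\tag{9}$$

For each $\psi\in\mathcal T$, either $Z_\psi\cap H$ is nowhere dense in $H$, or the periods of $\psi$ include a neighborhood of zero in $H$. In the second case they include all of $H$. Choose $c_0\in W$ outside the finitely many nowhere dense sets, and let

$$V_0=\{\psi\in V_S:\ \psi\text{ is odd about }c_0\}.$$

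Each $\psi\in V_0$ is a finite linear combination of the functions $\mathbf 1\{\psi=y\}-\mathbf 1\{\psi=-y\}$ with $y>0$. The nonzero ones belong to $\mathcal T$ and are odd about $c_0$, so they are invariant under $H$. Hence

$$\psi(g)=\tilde\psi(\langle e,g\rangle),\qquad\tilde\psi\text{ odd and finite-valued}.\tag{10}$$

If $Q$ is scale-invariant, so is every element of $V$. Then $a=\infty$, and (10) makes every element of $V_0$ a multiple of $\chi_0\notin V$. Thus $V_0=\{0\}$ and $c_0\notin Z$. By (9), Step 1 applies. This proves the last assertion of the theorem.

*Step 4: removing the information in the odd functions.* It remains to treat general $Q$. For $\psi\in V_0$ and $\phi\in\mathcal E(S)$, define

$$\Lambda'_\psi(\phi)=\lim_{\tau\to0}\frac{\Lambda_{\psi,c_0+\tau e}(\phi)}{\tau}=-\int\psi(c_0+\xi)\,\partial_e\phi(\xi)\,d\xi.$$

This is the distributional derivative of the odd function $\psi(c_0+\cdot)$. It is an even distribution, so its value on any test function equals its value on the even part of that function.

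We claim that no nonzero $\psi\in V_0$ has $\Lambda'_\psi(\phi)\ge0$ for all nonnegative $\phi\in\mathcal E(S)$. Otherwise $\tilde\psi$ would be nondecreasing on $(-a,a)$. Since it is odd and nonzero, we would get $\operatorname{sign}\psi+\chi_a=\chi_{a'}\in V$ for some $a'<a$. This contradicts the choice of $a$.

Consequently the convex cone

$$\{\psi\mapsto\Lambda'_\psi(\phi):\ \phi\in\mathcal E(S),\ \phi\ge0\}\subset V_0^*\tag{11}$$

lies in no closed half-space. By separation in finite dimension, it equals $V_0^*$.

Let $V_1$ be a complement of $V_0$ in $V_S$, and fix bases of both. We next show that the functionals $\Lambda_{\psi,c_0}$ for the basis of $V_1$, together with $\Lambda'_\psi$ for the basis of $V_0$, are independent on $\mathcal E(S)$.

Suppose that $\Lambda_{\psi_1,c_0}+\Lambda'_{\psi_0}=0$ with $\psi_1\in V_1$ and $\psi_0\in V_0$. On $S$, the derivative of $\psi_0(c_0+\cdot)$ along $e$ then equals minus the even part of $\psi_1(c_0+\cdot)$, which is bounded. So $\tilde\psi_0$ agrees almost everywhere on $(-a,a)$ with a Lipschitz function. It is finite-valued and odd, and hence zero. Then $\psi_1$ is odd about $c_0$, so $\psi_1\in V_0\cap V_1=\{0\}$.

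*Step 5: the confusable pair.* Apply Lemma 4 with parameter $\tau$ to the functionals $\Lambda_{\psi,c_0+\tau e}$ for the basis of $V_1$, and $\tau^{-1}\Lambda_{\psi,c_0+\tau e}$ for the basis of $V_0$. At $\tau=0$ we use their limits. Let $\phi_l$ be the functions that the lemma provides.

Take a nonnegative function in $\mathcal E(S)$ that is positive at zero and on the supports of all $\phi_l$. Since the cone (11) is all of $V_0^*$, we can add another nonnegative function in $\mathcal E(S)$ so that every $\Lambda'_\psi$ vanishes on the sum. Normalize the sum to a regular density $\rho$.

For small $\tau\ne0$ of either sign, Lemma 4 gives a nonnegative $\rho_\tau\in\mathcal E(S)$, positive at zero, with

$$\Lambda_{\psi,c_0+\tau e}(\rho_\tau)=\Lambda_{\psi,c_0}(\rho)\qquad\text{for all }\psi\in V_S.\tag{12}$$

For $\psi\in V_0$, both sides of (12) are zero.

The supports of the $\rho_\tau$ lie in a fixed compact subset of $S$, and $c_0+S=S$. For small $\tau$, their translates by $c_0+\tau e$ therefore remain in $S$. Taking $\psi=\mathbf 1_S$ in (12) shows that $\rho_\tau$ has integral one. Taking indicators of fibers shows that the vote law does not depend on $\tau$. By (9), the parameters $\tau$ and $-\tau$ give a confusable pair. ∎

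**Proof of Corollary 1.** (a) Up to null sets, the fibers of $\ell$ are the cones on which each vertex is optimal. Their facets lie in the hyperplanes $e^\perp$. Condition (ii) says that none of these hyperplanes cuts the interior of any such cone. This holds exactly when the cones are the chambers of an arrangement. The oracle is scale-invariant, which gives the second claim.

(b) Distinct chambers have positive measure and distinct sign vectors, so (ii) requires at least one value per chamber. The chamber label attains this number. The three examples have hyperplanes $g_i=0$, $g_i=g_j$ and $g_i=\pm g_j$, respectively, and their chamber counts are standard. ∎

**Proof of Theorem 2.** By smoothness,

$$f(x_{t+1})\le f(x_t)-\eta\,\mathcal G(x_t)+\eta\operatorname{gap}(\nabla f(x_t),\hat s_t)+\tfrac12\eta^2LD^2.$$

The bound of Lemma 3 is uniform in $c$. It therefore gives $\mathbb E\operatorname{gap}(\nabla f(x_t),\hat s_t)\le\epsilon_M$ even in the heterogeneous model, where $x_t$ depends on the same noise vectors. Take expectations, sum over $t$, and divide by $\eta T$. ∎

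### C. Proofs of Theorems 3 and 4

We take balls of radius one, since gaps and diameters both scale with the radius.

**Proof of Theorem 3.** Write $P=-\ell$, and define $U$ and $X$ as follows.

- For the spectral-norm ball, $U$ is the set of invertible matrices, $X=O(n)$, and $P(g)$ is the polar factor.
- For the trace-norm ball, $U$ is the set of matrices whose largest singular value is simple, $X=\{uv^T:\|u\|=\|v\|=1\}$, and $P(g)$ is the product of the leading singular vectors.

In both cases $U$ is open and has full measure, and the minimizer is unique on $U$. The map $P:U\to X$ is smooth, is scale-invariant, and fixes $X$. It is equivariant under the group $\Gamma$ of left and right orthogonal multiplications. Since $\Gamma$ acts transitively on the compact manifold $X$, the map $P$ is a submersion.

For a center $c$, write $r(g)=2c-g$. We will find $c,g_2,g_3$ such that these matrices and $r(g_2),r(g_3)$ lie in $U$, and

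$$P(g_2)=P(c),\qquad P(g_3)=P(r(g_2)),\tag{13}$$

$$\ker dP(g_3)+\ker dP(r(g_3))=\text{the whole matrix space}.\tag{14}$$

Condition (14) says that $\Pi=(P,P\circ r)$ is a submersion at $g_3$. The plan is to change the vote law as we wish, and then cancel the side effect that symmetry forces. We move that side effect along the chain (13) until (14) lets us remove it.

*Step 1: lifting densities.* Give $X$ its invariant probability measure, and $X\times X$ the product measure. For a submersion $F$ into either space and a smooth compactly supported $b$, let $F_*b$ be the density of the image of $b(g)\,dg$.

In local coordinates, $F_*$ integrates out some of the variables. So $F_*b$ is smooth, and $F_*$ is bounded in $C^2$ on functions supported in a fixed compact set. If $b\ge0$, then $F_*b>0$ on the open set $F(\{b>0\})$. For smooth $\phi$ supported in a fixed compact subset of this open set, the *lift*

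$$b\cdot\Big(\frac{\phi}{F_*b}\circ F\Big)$$

has image density $\phi$. It depends linearly and $C^2$-boundedly on $\phi$.

*Step 2: every smooth mean-zero change has a symmetric lift.* Choose three nonnegative smooth bump functions in the following order. Each is compactly supported in $U\cap r(U)$.

- Let $b_3$ be positive at $g_3$ and supported where $\Pi$ is a submersion. Choose compact neighborhoods $Y_3$ of $P(g_3)$ and $Y'$ of $P(r(g_3))$ such that $\Pi_*b_3>0$ on $Y_3\times Y'$. Fix a smooth probability density $\omega$ supported in $Y'$.
- Let $b_2$ be positive at $g_2$, with $P(r(\operatorname{supp}b_2))\subset Y_3$. Choose a compact neighborhood $Y_2$ of $P(c)$ on which $P_*b_2>0$. Both choices are possible by (13).
- Let $b_1$ be positive on $\epsilon X$ for a small $\epsilon>0$, and supported so near zero that $P(r(\operatorname{supp}b_1))\subset Y_2$. This is possible because $P(2c)=P(c)$. Then $P_*b_1>0$ on all of $X$.

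Let $\phi$ be smooth on $X$ with integral zero. Define, in turn,

- $\delta_1$ as the lift of $\phi$ through $(P,b_1)$, and $\phi_2=-P_*(\delta_1\circ r)$;
- $\delta_2$ as the lift of $\phi_2$ through $(P,b_2)$, and $\phi_3=-P_*(\delta_2\circ r)$;
- $\delta_3$ as the lift of $\phi_3\otimes\omega$ through $(\Pi,b_3)$.

The functions $\phi_2$ and $\phi_3$ are supported in $Y_2$ and $Y_3$, so these lifts are defined. Both have integral zero. Hence $P_*\delta_3=\phi_3$ and $P_*(\delta_3\circ r)=\omega\int\phi_3=0$. The function $\delta=\sum_{j=1}^3(\delta_j+\delta_j\circ r)$ therefore satisfies

$$\delta\circ r=\delta,\qquad P_*\delta=\phi,\qquad\|\delta\|_{C^2}\le C\|\phi\|_{C^2}.\tag{15}$$

Its support lies in a compact set $K$. Neither $K$ nor $C$ depends on $\phi$.

*Step 3: the confusable pair.* Take $R$ so large that $K-c$ lies in the open ball of radius $R$. Let $p$ be the density of $P(c+\xi)$ for $\xi\sim\rho^R$.

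This density is smooth. Indeed, fix $x_0\in X$. Lebesgue measure is $\Gamma$-invariant, so its fiber measures are the images under $\Gamma$ of one measure $\nu$ on $P^{-1}(x_0)$ that is finite on bounded sets. Thus $p(\gamma x_0)=\int\rho^R(\gamma y-c)\,d\nu(y)$, which is smooth in $\gamma$.

Choose $\gamma\in\Gamma$ near the identity with $\gamma P(c)\ne P(c)$, and put $c'=\gamma c$. The minimizers of $c$ and $c'$ are unique and different, so $\Delta(c,c')>0$. Because $\rho^R$ is radial, $P(c'+\xi)$ has density $p\circ\gamma^{-1}$.

Apply (15) to $\phi=p\circ\gamma^{-1}-p$, which tends to zero in $C^2$ as $\gamma$ tends to the identity. For $\gamma$ close enough, $\rho=\rho^R+\delta(c+\cdot)$ is a regular log-concave density. The instances $(c,\rho)$ and $(c',\rho^R)$ have the same vote law. Taking $R$ large, and then $\gamma$ close to the identity, makes both densities as close to Gaussian as desired.

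*Step 4: conditions (13) and (14) for the spectral-norm ball.* Let $c=\operatorname{diag}(1,4,\dots,n^2)$. Let $J$ be the permutation matrix that swaps coordinates $2j-1$ and $2j$ for each $j\le n/2$. Put

$$g_2=2c-J,\qquad g_3=J(Jc+cJ+\lambda I),$$

where $\lambda>0$ makes the last factor positive definite. The matrix $g_2$ is positive definite and $r(g_2)=J=P(g_3)$, so (13) holds.

We have $r(g_3)=J(A-\lambda I)$, where $A=Jc-cJ$ is skew-symmetric. The eigenvalues of $A$ are $\pm\mathrm i(4j-1)$, together with one zero when $n$ is odd. They are distinct. The matrix $A-\lambda I$ is normal and invertible, and its polar factor $O$ has the eigenvalues $(\alpha-\lambda)/|\alpha-\lambda|$, where $\alpha$ runs over those of $A$. These are also distinct.

The kernel of $dP(g)$ is $P(g)$ times the symmetric matrices. Its orthogonal complement is $P(g)$ times the skew-symmetric matrices. So (14) holds if $B=0$ is the only matrix for which both $B$ and $OB$ are skew-symmetric.

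Such a matrix satisfies $OB=BO^T$. Take a complex eigenbasis with $O^Tv_j=\mu_jv_j$. Then $(\mu_j-\mu_k)\,v_j^TBv_k=0$, so $v_j^TBv_k=0$ for $j\ne k$. Skew-symmetry gives the same for $j=k$. Hence $B=0$.

*Step 5: conditions (13) and (14) for the trace-norm ball.* Let $E$ be the matrix whose only nonzero entry is a one in position $(1,1)$. Choose unit vectors $u_1,u_2\in\mathbb R^m$ and $v_1,v_2\in\mathbb R^n$, all with first coordinate zero, such that $\langle u_1,u_2\rangle=0$ and $\langle v_1,v_2\rangle=1/2$. Put $x_j=u_jv_j^T$ and

$$2c=\tfrac32E+x_1+x_2,\qquad g_2=\tfrac32E+x_2,\qquad g_3=\tfrac34E+x_1.$$

Since $\|x_1+x_2\|=\sqrt2<3/2$, we have $P(c)=E=P(g_2)$. Also $r(g_2)=x_1=P(g_3)$. This proves (13). Moreover, $r(g_3)=\frac34E+x_2$, so $P(r(g_3))=x_2$.

On the fiber over $uv^T$, the kernel of $dP$ is $\mathbb R\,uv^T+u^\perp\otimes v^\perp$. Let $Y$ be orthogonal to both kernels in (14). Expand $Y=\sum y_{jk}u_jv_k^T$ in bases that extend $(u_1,u_2)$ and $(v_1,v_2)$.

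Orthogonality to $u_1^\perp\otimes v_1^\perp$ forces $y_{jk}=0$ unless $j=1$ or $k=1$. The second kernel forces $y_{jk}=0$ unless $j=2$ or $k=2$. Thus $Y=y_{12}u_1v_2^T+y_{21}u_2v_1^T$. Finally, $0=\langle Y,x_1\rangle=y_{12}/2$ and $0=\langle Y,x_2\rangle=y_{21}/2$. Hence $Y=0$, which proves (14). ∎

**Proof of Theorem 4.** In $\mathbb R^3$, the simplex has 3 vertices and 6 chambers, and the $\ell_1$ ball has 6 vertices and 24 chambers. Neither is a belt polytope. By Corollary 1 and Theorem 3, we can fix one log-concave confusable pair for each of four sets: these two, the $3\times3$ trace-norm ball and the $2\times2$ spectral-norm ball. Let $\Delta_0>0$ be the least of their four values of $\Delta$, and let $\sigma_0^2$ be the largest of their noise variances.

For larger $\ell_1$ and trace-norm balls, pad the gradients with zeros. For a larger simplex, first subtract a common constant from the three coordinates so that they are always negative, and then pad with zeros. This is possible because the noise is bounded. These operations preserve $\Delta$, the variances and the equality of the vote laws. In all three cases $D\le2$.

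For the spectral-norm ball, let $n_0=\min(m,n)$ and $k=\lfloor n_0/2\rfloor$. Place $k$ independent copies of the $2\times2$ instance along the diagonal. If $n_0$ is odd, add a noiseless diagonal entry equal to one. Fill the remaining entries with zeros.

The gradient has rank $n_0$ almost surely. The oracle output is then unique and is computed block by block, so the two vote laws agree. The noise is bounded, symmetric and log-concave. The trace norm adds over blocks, so $\Delta\ge k\Delta_0$. The variance is at most $k\sigma_0^2$, and $D=2\sqrt{n_0}\le2\sqrt{3k}$.

In every case, rescale the gradients so that the stated variance bound becomes $\sigma^2$. The votes do not change, and $\Delta\ge\Delta_0\sigma D/(2\sqrt3\,\sigma_0)$. Lemma 1 gives the theorem with $c_*=\Delta_0/(4\sqrt3\,\sigma_0)$. ∎
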